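# The Price of the NUMA Boundary: Tight Bounds for FIFO VM Scheduling on a Random Two-Size Workload

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Dynamic VM Allocation problem in Multi-NUMA PM (DVAMP) of Chan et al., virtual machines (VMs) start in first-in-first-out (FIFO) order on $m$ physical machines (PMs). Each PM has two NUMA nodes, and a split VM must take both nodes of the same PM. We ask how many PMs this last restriction costs. We answer the question for a long backlog of independent requests that fill one node or one PM with equal probability and have unit exponential lifetimes. Measured by expected total wait time, the optimal loss is $\Theta(\sqrt m)$ PMs when lifetimes are hidden, $\Theta(m^{1/4})$ when each lifetime is revealed at the head of the queue, and $\Theta(\log m/\log\log m)$ offline. Without the restriction it is $O(1)$. The lower bounds allow randomization and arbitrary delays.

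## I. Introduction

Cloud servers are commonly built from two NUMA (Non-Uniform Memory Access) nodes. Small VMs run on one node, and large VMs are split over both. Two free nodes are therefore useless to a large VM unless they belong to the same PM.

Chan et al. [1] formalized this setting as DVAMP, in offline and online versions. They gave a worst-case lower bound for greedy algorithms and trained a scheduler by reinforcement learning. We study a different quantity. Erase the pairing of nodes, so that a large VM may take any two. How much capacity does the real cluster lose against this flat one, and how much of the loss is due to missing information?

Square-root losses are familiar in stochastic packing with hidden lifetimes [2]–[4]. For the simplest random workload in which the pairing matters, we show that lifetime information reduces the loss far below the square root, but that even complete information leaves it unbounded.

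The reason is as follows. The mix of VM sizes fluctuates, so a scheduler that idles only $H$ nodes must convert about $m/H$ PMs per unit time from small VMs to large ones. A conversion is cheap only if the two small VMs on the PM leave almost together. The three rates reflect how well this coincidence can be arranged.

**Contributions.** For the workload of Definition 1, we provide:

1. A proof that *every* efficient schedule makes many conversions, even if its start times are chosen with hindsight. This yields all three lower bounds (Section III).
2. An online algorithm that uses declared lifetimes and loses $O(m^{1/4})$ PMs (Section IV-B).
3. An offline algorithm that loses $O(\log m/\log\log m)$ PMs, by routing chains of VMs through a random switching network (Section IV-C).

## II. Problem Statement and Math Formulation

### A. System Model

**Definition 1 (Workload).** There are $n$ requests, all present at time 0. Request $j$ has a width $w_j$, uniform on $\{1,2\}$, and a lifetime $x_j$, exponential with mean 1. All these variables are independent. A *narrow* request ($w_j=1$) fills one node. A *wide* request ($w_j=2$) fills both nodes of one PM.

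This is DVAMP with one resource, node capacity $1/2$, sizes $1/2$ and $1$, and split threshold $1$.

**Definition 2 (Schedule).** A schedule chooses start times $0=s_0\le s_1\le\dots\le s_n$ and placements. Request $j$ holds its nodes exclusively during $[s_j,d_j)$, where $d_j=s_j+x_j$. The total wait time is $WT=\sum_j s_j$. We allow simultaneous events and process them one at a time, departures first.

### B. Offline and Online Algorithms

**Definition 3 (Information).** A *blind* algorithm learns a lifetime only when the VM leaves; this is the online model of [1]. A *clairvoyant* algorithm learns $x_j$ when request $j$ reaches the head of the queue, at time $s_{j-1}$. An *offline* algorithm knows everything in advance. All may randomize and delay requests.

Our online algorithms see only the width of the head. Our lower bounds hold even if all widths are known in advance.

**Definition 4 (Loss).** The loss $L$ of a class of algorithms is defined by
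$$\inf \mathbb E[WT]=\frac{3n^2}{8(m-L)}.$$

*Remark 1.* A request brings $3/4$ units of PM-time on average, so $m-L$ is the effective number of PMs. A flat cluster that starts requests as early as possible idles at most one node, and has $L=O(1)$.

**Theorem 1.** *For the workload of Definition 1, all sufficiently large $m$ and all $n\ge m^4$, we have $L=\Theta(f(m))$, where:*

| Class | $f(m)$ |
|---|---|
| Blind | $\sqrt m$ |
| Clairvoyant | $m^{1/4}$ |
| Offline | $\log m/\log\log m$ |

Below, $c$ and $C$ are positive constants that may change from line to line, and "w.h.p." means with probability $1-m^{-\omega(1)}$.

## III. Performance Limits of All Algorithms

We study one *batch* of $M=m^3$ consecutive requests, renumbered $1,\dots,M$. Time starts when its first request reaches the head, and all other VMs are ignored. Put $\xi_j=2w_j-3\in\{\pm1\}$.

| Symbol | Meaning |
|---|---|
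| $S(t)$ | requests started by time $t$ |
| $N,\ W$ | running narrow and wide VMs |
| $P$ | PMs hosting a narrow VM |
| $G,\ Z$ | half-full PMs and empty PMs |
| $U=G+2Z$ | idle nodes |
| $T=s_M,\quad I=\int_0^TU\,dt$ | duration and total idle time |

Conservation of work gives
$$2mT=I+\sum_jw_jx_j-R,\qquad 0\le R\le 2m\max_jx_j.\tag{1}$$
For $1\le H\le\sqrt m$, call a schedule *$H$-efficient* if $I\le Hm^2$. W.h.p. the following hold for all schedules at once.

- **(F1)** Fewer than $10m$ requests start in any interval of length 1. Indeed, any $10m$ consecutive requests include more than $2m$ with lifetime above 1.
- **(F2)** Every $H$-efficient schedule has $0.7m^2\le T\le0.8m^2$, by (1).

The number of nondecreasing sequences of length $M$ from $k$ values, or of length $k$ from $\{0,\dots,M\}$, is at most
$$\binom{M+k}{k}\le\big(e(1+M/k)\big)^k.\tag{2}$$

### A. Efficient Schedules Keep a Steady Pace

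**Lemma 1.** *Let $b_0\le b\le m$, where $b_0$ is a large constant. Let $\delta=b/m$, $\theta=4m/3$ and $H\le b^{3/4}$. W.h.p. every $H$-efficient schedule satisfies*
$$\int_0^{T-\delta}|S(t+\delta)-S(t)-\theta\delta|\,dt\le Cb^{3/4}m^2.$$

*Proof.* Write $\nabla g(t)=g(t+\delta)-g(t)$. Define
$$\varphi_j(u)=\tfrac32-w_j\mathbf 1[u<x_j]-w_j\min(u,x_j)\quad(u\ge0),$$
and $\varphi_j(u)=0$ for $u<0$. This is a mean-zero martingale in $u$ with final variance $11/4$, so $\int\mathbb E(\nabla\varphi_j)^2\le3\delta$. Its total variation is at most $v_j=3+2x_j$.

For a vector $q$ of start times, let $\Phi_q(t)=\sum_j\varphi_j(t-q_j)$ and $F(q)=\int_0^{m^2}|\nabla\Phi_q|$. For a schedule $s$, the definitions give
$$\tfrac32\big(\nabla S(t)-\theta\delta\big)=\nabla\Phi_s(t)-\nabla U(t)-\int_t^{t+\delta}U.$$
The last two terms contribute at most $3I$ to the integral. It remains to bound $F(s)$.

For fixed $q$ the summands of $\Phi_q$ are independent, so Cauchy–Schwarz gives $\mathbb EF(q)\le m^2\sqrt{3b}$. Revealing request $j$ moves the Doob martingale of $F(q)$ by at most $\delta(v_j+\mathbb Ev_j)$. Since $M\delta=bm^2$, Bernstein's inequality for subexponential martingale differences gives
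$$\Pr[F(q)>3b^{3/4}m^2]\le\exp(-cMb^{-1/2}).$$

By (2), at most $\exp(CMb^{-3/4}\log b)$ nondecreasing vectors in $[0,m^2]^M$ lie on the grid of mesh $b^{3/4}/m$. So w.h.p. the bound holds for all of them. Rounding $s$ to this grid changes $F$ by at most $2(b^{3/4}/m)\sum_jv_j$, which is $O(b^{3/4}m^2)$ w.h.p. ∎

### B. Efficient Schedules Must Convert PMs

An *opening* is the placement of a narrow VM on an empty PM. A *closing* is the departure of a narrow VM that leaves its PM empty.

**Lemma 2.** *There are constants $c_0,c_1>0$ such that, for $1\le H\le c_1\sqrt m$, with probability at least $0.9$ every $H$-efficient schedule has at least $c_0M/H$ openings and at least $c_0M/H$ closings in $[0,T]$.*

The difficulty is that an offline scheduler might time the departures so as to cancel the fluctuations in the arriving widths.

*Proof.* Let $A$ be a large constant; $c$ and $C$ in this proof do not depend on it. Put $\ell=AH^2$ and $\tau=\ell/m$. Taking $c_1=A^{-1/2}$ ensures $\tau\le1$.

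Consider the $K=\lfloor m^2/(2\tau)\rfloor\sim M/(2\ell)$ windows $[k\tau,(k+1)\tau]$ with $0\le k<K$. Let $\Psi_k$ be the tent function of height 1 on window $k$, and define
$$X_k(q)=\sum_j\xi_j\big(\Psi_k(q_j+x_j)-\Psi_k(q_j)\big).$$

*Step 1: a small family of approximations.* Let $s$ be $H$-efficient, and apply Lemma 1 with $b=\ell^{0.9}$. Let $\bar S(t)$ be the average of $S$ over $[t,t+\delta]$. Since $\bar S'=\nabla S/\delta$, the total variation of $\bar S(t)-\theta t$ on $[0,T-\delta]$ is at most $CM\ell^{-0.2}$.

Let $\hat S$ interpolate $\lceil\bar S\rceil$ linearly between the multiples of $\lambda=\ell^{0.1}\tau$, and set $q_j=\inf\{t\ge0:\hat S(t)\ge j\}$. Then
$$\sum_j|s_j-q_j|=\int|S-\lfloor\hat S\rfloor|\le M\delta+C\lambda M\ell^{-0.2}+Cm^2\le CM\tau\ell^{-0.1}.\tag{3}$$
The term $Cm^2$ covers rounding and, by (F1), the grid intervals that meet $[T-\delta,T]$.

Call a window *dense* if its middle half contains at least $\ell/3$ of the $q_j$. By the variation bound, $\hat S$ has slope at least $m$ on all but an $O(\ell^{-0.2})$ fraction of $[0,m^2/2]$. Hence at least $K/2$ windows are dense.

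Let $\mathcal Q$ be the deterministic family of all vectors in $[0,m^2]^M$ that arise from such an interpolation of integer values and have at least $K/2$ dense windows. By (2), $\log|\mathcal Q|\le CK\ell^{-0.1}\log\ell$.

*Step 2: every approximation fluctuates.* Fix $q\in\mathcal Q$ and reveal the requests window by window. Given the requests of earlier windows, $X_k(q)$ is a constant plus a symmetric sum over the requests of window $k$.

In a dense window, with probability at least $1/2$, at least $\ell/10$ requests in the middle half have $x_j>1$. Their signs $\xi_j$ have coefficients of magnitude at least $1/2$. By the Paley–Zygmund inequality and symmetry, $|X_k(q)|\ge c\sqrt\ell$ with conditional probability at least $c$. So, for an absolute constant $c_2>0$,
$$\sum_k|X_k(q)|\ge c_2K\sqrt\ell\tag{4}$$
with probability $1-e^{-cK}$. For large $A$, a union bound gives (4) for all $q\in\mathcal Q$ w.h.p.

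*Step 3: transfer to the schedule.* Condition on the lifetimes. For $\sigma\in\{\pm1\}^K$ and nondecreasing $s\in[0,m^2]^M$, write $\sum_k\sigma_kX_k(s)=\langle\xi,a(\sigma,s)\rangle$. The coordinates satisfy
$$|a_j(\sigma,s)-a_j(\sigma,q)|\le4\min(1,|s_j-q_j|/\tau).$$
For the pair in (3), the Euclidean distance is therefore at most $r=C\sqrt M\,\ell^{-0.05}$.

Let $\mathcal N(\cdot)$ be the covering number of the set of all $a(\sigma,s)$. Rounding to mesh $u\tau/4$ and using (2) gives $\log\mathcal N(u\sqrt M)\le C(K/u)\log\ell$ for $u\le1$. Dudley's inequality [5, Corollary 2.2.8] states that
$$\mathbb E\sup_{\|a-a'\|\le r}|\langle\xi,a-a'\rangle|\le C\int_0^r\sqrt{\log\mathcal N(u)}\,du.$$
The right side is at most $CK\sqrt\ell\cdot\ell^{-0.025}\sqrt{\log\ell}$. Take $\sigma_k=\operatorname{sign}X_k(q)$ and apply Markov's inequality. For large $A$, with probability at least $0.9$, every $H$-efficient $s$ has
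$$\sum_k|X_k(s)|\ge\tfrac12c_2K\sqrt\ell.$$

*Step 4: fluctuation forces conversions.* We have $X_k(s)=\int\Psi_k'\,(W-N)\,dt$ and $W-N=m-3P+G-Z$. Since $|G-Z|\le U$, integration by parts gives
$$\sum_k|X_k(s)|\le3\,(\text{openings}+\text{closings})+2I/\tau.$$
Here $2I/\tau\le5K\sqrt{\ell/A}$. For large $A$, there are thus $\Omega(K\sqrt\ell)=\Omega(M/H)$ openings and closings together. The two counts differ by at most $m$. ∎

### C. The Cost of a Conversion

**Proposition 1.** *In each class, every algorithm has $\mathbb EI\ge cf(m)m^2$.*

*Proof.* Put $H=\varepsilon f(m)$ for a small constant $\varepsilon$, and suppose that $\mathbb EI\le Hm^2/2$. Then $\mathbb ET\le m^2$. Let $\mathcal E$ be the event that the schedule is $H$-efficient, has $T\le m^2$, and has at least $c_0M/H$ openings and as many closings. By Markov's inequality and Lemma 2, $\Pr[\mathcal E]\ge1/3$.

**Blind algorithms.** Each half-full PM closes at rate 1, so the expected number of closings is $\mathbb E\int_0^TG\le\mathbb EI$. Hence $c_0M/(3H)\le Hm^2/2$. This is false for $H=\varepsilon\sqrt m$ with $\varepsilon$ small.

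**Clairvoyant algorithms.** Let $u_j$ be the number of idle nodes when request $j$ reaches the head. We first show that
$$\mathbb E\sum_{j:\,s_{j-1}\le m^2}u_j\le CMH.\tag{5}$$

Consider a virtual system in which request $j$ runs during $[s_{j-1},s_{j-1}+x_j)$. Let $V$ be $2m+2$ minus the total width running in it. A virtually running request is either really running or at the head. So $V\ge0$, and $V\ge u_j$ just after the virtual start of $j$. Also $\int_0^TV\le I+2T$.

Put $\delta=(\log m)^2/m$. Just before $x_j$ is revealed, the probability that its virtual departure falls in $[t,t+\delta]$ is at most $\delta e^{-(t-s_{j-1})^+}$, and is zero if $s_{j-1}>t+\delta$. By (F1) these probabilities sum to $O(m\delta)$. By the martingale Chernoff bound, w.h.p. every such interval up to time $m^2$ contains $O(m\delta)$ virtual departures.

A virtual start lowers $V^2$ by at least twice the new value of $V$. A departure raises $V^2$ by at most four times the new value. That value is at most the average of $V$ over the preceding time $\delta$, plus $O(m\delta)$. Telescoping $V^2$ up to time $\min(T,m^2)$, we get w.h.p.
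$$\sum_{j:\,s_{j-1}\le m^2} u_j\le Cm(I+2T)+CM\log^2m.$$
Since $u_j\le2m$ always, this proves (5).

Now let $B=6/c_0$ and $\Delta=BH^2/m$. Call request $j$ *lucky* if $x_j\le\Delta$, or if it is placed beside a running narrow VM $a$ with $|d_j-d_a|\le\Delta$.

On $\mathcal E$, at most $I/\Delta\le M/(BH)$ closings are made by a VM that has just spent more than $\Delta$ time alone on its PM. Every other closing yields its own lucky request: either the closing VM, or the later-placed of that VM and its last neighbour.

Discard the requests with $s_j-s_{j-1}>\Delta$, and those that see more than $BH$ departures while at the head. On $\mathcal E$ each kind numbers at most $M/(BH)$. At least $c_0M/(2H)$ lucky requests remain.

A remaining lucky request $j$ is placed on one of at most $u_j+BH$ PMs: those with an idle node, and those hosting one of the next $BH$ VMs to leave. These PMs are determined before $x_j$ is revealed. Moreover, $x_j$ lies in $[0,\Delta]$, or in $d_a-s_{j-1}+[-2\Delta,\Delta]$ for a VM $a$ on one of them. This has conditional probability at most $\Delta+6\Delta(u_j+BH)$. By (5),
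$$\frac{c_0M}{6H}\le C\Delta MH\le C'\varepsilon^4\frac MH,$$
where $C'$ does not depend on $\varepsilon$. This is false for small $\varepsilon$.

**Offline algorithms.** Let $k=\lfloor\sqrt m\rfloor$. Call a request *cheap* if it uses the same PM as one of the $k$ preceding requests.

Put $\delta=m^{-3/4}$, and call $i$ *crowded* if $s_{i+k}-s_i<\delta$. Then for every $t\in[s_i-\delta,s_i)$, the interval $(t,t+2\delta]$ contains $s_i$ and at least $k$ starts, far more than $2\theta\delta$. Integrating over $t$ and applying Lemma 1 with $b=2m^{1/4}$ shows that w.h.p., on $\mathcal E$, only $O(Mm^{-1/16})$ requests are crowded. This includes the $O(m)$ requests near times $0$ and $T$.

Suppose that $i\le M-k$ is an uncrowded opening and that none of the next $k$ requests uses its PM. Then the other node idles for time $\delta$. So there are at most $I/\delta\le HMm^{-1/4}$ such openings. For each other uncrowded opening, the next request on its PM is cheap. Hence, with probability at least $1/4$, there is an $H$-efficient schedule with $T\le m^2$ and at least $c_0M/(2H)$ cheap requests.

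We show that such a schedule is unlikely to exist. Let $j'$ be the first later request sharing a node with $j$. It exists for all but at most $2m$ requests. Record the following certificate:

- the widths, the node choices within PMs, and the set of cheap requests, in at most $8^M$ ways;
- the PM of each request, in at most $m^{M-c_0M/(4H)}$ ways, since a cheap request has at most $\sqrt m$ options;
- the numbers $\lfloor ms_j\rfloor$, in at most $C^M$ ways by (2);
- the numbers $\lfloor m(s_{j'}-d_j)\rfloor$, whose sum is at most $mI\le HM$, in at most $(CH)^M$ ways.

A certificate confines at least $M-2m$ lifetimes to intervals of length $3/m$. The probability that some certificate fits is therefore at most
$$(CH)^M\,m^{\,2m-c_0M/(4H)}.$$
For $H=\varepsilon\log m/\log\log m$ with $\varepsilon$ small, this tends to 0, a contradiction. ∎

## IV. Scheduling Algorithms

Our algorithms serve one batch at a time and let the cluster empty between batches. For the analysis, and in the offline construction, the batch is continued by imaginary independent requests. Deleting them preserves feasibility.

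**Proposition 2.** *In each class, some algorithm completes a batch in expected time at most $\frac34m^2\big(1+Cf(m)/m\big)$.*

### A. A Two-Pool Framework

Fix $\Lambda\ge1$ and $H$ with $10\Lambda\le H\le m^{1/3}$. For a large constant $C_1$, put
$$\rho=m/H,\quad h=\lceil C_1H\rceil,\quad m'=m-h,$$
$$P_*=\lfloor m'/3\rfloor,\quad K_0=\lceil\Lambda\rho\rceil,\quad P_0=P_*-K_0.$$

**Reference system.** Start times come from a simulated system. It has a narrow pool of $2P$ interchangeable nodes and a wide pool of $m'-P$ PMs. The head starts as soon as its pool has room. In this section, $G=2P-N$ and $Z=m'-P-W$ denote the free capacity of the pools.

The boundary moves only at *ticks*, the positive multiples of $1/\rho$.

- During the first $K_0$ ticks (the warm-up), $P$ rises by one per tick from $P_0$ to $P_*$, and the wide pool is held at $m'-P_*$ PMs.
- At each later tick, $P$ falls by one if $G\ge2$ and rises by one if $Z\ge1$. The move is refused if it would make $|3P-m'|>\rho$.

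The two conditions exclude each other, because the head's pool is full.

A blocked head waits for one of at least $m/3$ VMs to leave. So the gaps between starts are dominated by independent exponentials of rate $m/3$. Hence $T=s_M$ has $\mathbb ET\le3m^2$, and $T\le4m^2$ w.h.p. All later union bounds run up to time $5m^2$. We also obtain:

- **(F3)** Given the past, with running lifetimes hidden, an interval of length $\tau$ has fewer than $m\tau/10$ narrow starts with probability at most $Ce^{-cm\tau}$.

**Lemma 3.** *The reference system has $\mathbb ET\le\frac34m^2(1+CH/m)$. The static system, with $h=0$, $P=\lfloor m/3\rfloor$ and no ticks, has $\mathbb ET\le\frac34m^2(1+C/\sqrt m)$.*

*Proof.* After the warm-up, let $Q=3P-m'$ and
$$Y=G-Z+\xi_{\rm head}=Q+W-N+\xi_{\rm head}.$$
When the head is blocked, $\xi_{\rm head}=\operatorname{sign}Y$ and $G+2Z\le2|Y|$.

A start changes $Y$ by the fresh random sign of the new head. Departures change $Y$ by $+1$ at rate $N$ and by $-1$ at rate $W$. So, in expectation, $Y^2$ gains 1 per start or departure, and otherwise has drift
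$$2YQ-2|Y|(|Y|-1).$$

In the static system $|Q|\le2$, so the drift is at most $C-Y^2$. Thus $\mathbb E\int_0^TY^2\le CM$. By Cauchy–Schwarz, the expected idle time is $O(m^{5/2})$.

In the reference system, let $Y_k$ be the value just before tick $k$. If $|Y_k|\ge3$, there are two cases:

- the boundary moves, and $Y^2$ drops by $6|Y_k|-9$;
- the move is refused, and $Y_kQ\le-|Y_k|(\rho-3)$.

Since $|Q|\le\rho$, the jump of $Y^2$ plus $2Y_kQ/\rho$ is always at most $C-|Y_k|$. Until the next tick, $|Y-Y_k|$ is at most 3 plus the number of starts and departures since tick $k$. These events number at most $2M$ in total.

Summing up to $T$ gives $\mathbb E\sum_k|Y_k|\le CM$. The expected idle time, including the warm-up, is then $O(M/\rho)=O(Hm^2)$.

In both systems, $2m'\,\mathbb ET$ is at most $3M/2$ plus the expected idle time. ∎

The static system is a feasible blind algorithm. Emptying the cluster takes expected time $O(\log m)$, so the blind case of Proposition 2 follows.

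**Loans.** To realize a moving boundary, reserve a *core* of $P_0+h$ PMs for narrow VMs. Of the other PMs, $P-P_0$ are *on loan* to narrow VMs, and the rest serve wide VMs.

One loan begins at each warm-up tick. At each later tick one loan ends, and then zero, one or two begin, according to the change in $P$. Number the loans $0,1,\dots$ as they begin. By tick $k\ge K_0$, exactly $k+P-P_*$ have begun. So loan $i$ begins within $\rho/3+3$ ticks of tick $i$.

We end loan $i$ at tick $K_0+1+\pi(i)$, where $\pi$ is a permutation with $|\pi(i)-i|=o(\rho)$. Every loan then lasts between $\Lambda-0.4$ and $\Lambda+0.4$.

**Lemma 4.** *Suppose that some narrow requests are placed on loaned nodes, without overlap and each within a single loan, so that at most $2h$ loaned nodes are ever idle at once. Then the reference start times are feasible.*

*Proof.* The other narrow VMs number at most $N-2(P-P_0)+2h\le2(P_0+h)$, so they fit in the core. A PM is empty when its loan ends. The inequality $W\le m'-P$ supplies an empty PM for every wide request and every new loan. ∎

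It now suffices to keep the number of idle loaned nodes at $O(H)$ w.h.p., with a constant independent of $C_1$. If this fails, we empty the cluster and run the rest of the batch one request at a time. This adds $o(1)$ expected time.

### B. Clairvoyant Algorithm

Take $\Lambda=1$, $H=\lceil m^{1/4}\rceil$ and $g=\lceil\log^2m\rceil$. Divide time into *slots* of $H$ ticks, one of which begins at tick $K_0+1$. A slot has length $\tau=H^2/m$, so $m\tau^2\ge1$. Define
$$\pi(agH^2+ugH+v)=agH^2+vH+u\qquad(a\ge0,\ 0\le u<H,\ 0\le v<gH).$$
Then $|\pi(i)-i|\le gH^2=o(\rho)$.

The *target* of a loan is the slot before the one in which it ends. Loans with the same target have indices at least $gH$ apart, so they begin more than $g/3$ slots apart.

**Rule.** Each node of a new loan waits for a narrow request that will leave during the loan's target. It takes the first available one and no other. All remaining narrow requests go to the core.

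The start time of a request does not depend on its own lifetime. During the first $g/3$ slots of a loan, its target is between $1/2$ and $2$ time units ahead. So each narrow request started then hits the target with probability at least $\tau/8$, given all earlier requests.

By (F3), w.h.p. there are at least $gm\tau/40$ such requests. The expected number of hits among the first $gm\tau/40$ is $\Omega(g)$, so w.h.p. there are two. By induction, every loan is filled before the next loan with its target begins. In particular, waiting loans have distinct targets.

Whenever at least $640H$ loans wait, a narrow request is accepted with probability at least $80H\tau$. Consider a slot throughout which that many loans wait. Its first $m\tau/10$ narrow starts have total acceptance probability at least $8H$. By the Chernoff bound, w.h.p. every such slot fills at least $4H$ nodes.

At most $4H$ nodes go on loan per slot. So the number of waiting nodes cannot increase over such a slot, and any other slot ends with at most $1284H$ of them. It is therefore always $O(H)$.

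A loaned node whose VM has already left belongs to a loan ending in the current or the next slot. There are at most $4H$ such nodes. Lemmas 3 and 4 now give the clairvoyant case of Proposition 2.

### C. Offline Algorithm

Offline, a loaned node can be steered to the end of its loan through a chain of VMs. Take $\pi$ to be the identity, and put
$$b=\lceil\sqrt{\log m}\rceil,\quad r=\lceil2\log m/\log b\rceil,\quad\Lambda=2r+5,\quad H=C_2\Lambda,$$
where $C_2$ is a large constant. Thus $H=O(\log m/\log\log m)$.

**The network.** *Layer* $i$ is the interval $[i,i+1)$. A *link* of layer $i$ is a narrow request that starts in layer $i$ and leaves in layer $i+1$. Colour the narrow requests *entry*, *middle* or *exit*, independently and uniformly.

Divide each layer into equal *windows* of length between $H^2/m$ and $2H^2/m$. Separately, divide it into equal *cells* of length between $C_3b/m$ and $2C_3b/m$, where $C_3$ is a large constant. A cell is a *switch* if:

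- its first half contains at least $b$ departures of entry links and $b$ of middle links; and
- its second half contains at least $b$ starts of middle links and $b$ of exit links.

Choose $b$ events of each kind as its *ports*. A link that leaves at a port can be followed on the same node by any link that starts at a port of the same switch.

**Lemma 5.** *W.h.p. every window contains $\Omega(H^2)$ starts of entry links. In every layer after the first, w.h.p. every window contains $\Omega(H^2)$ departures of exit links, and at least half the cells are switches.*

*Proof.* Given all earlier requests, a narrow request is a link of a prescribed colour with probability at least $(e^{-1}-e^{-2})/3>1/13$.

A cell can lack starts in two ways. Its second half may have fewer than $C_3b/20$ narrow starts. Or the first $C_3b/20$ of these may include fewer than $b$ links of some colour. The first event has conditional probability $e^{-\Omega(b)}$ by (F3). The second has conditional probability $e^{-\Omega(b)}$ given all earlier requests. Azuma's inequality, applied to each separately, shows that w.h.p. each affects at most a tenth of the cells of a layer. For a window, both probabilities are $e^{-\Omega(H^2)}=m^{-\omega(1)}$.

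It follows that at time $i\ge1$, for each colour, $\Omega(m)$ narrow VMs started in layer $i-1$ are running. Their residual lifetimes are independent unit exponentials, and those that leave in layer $i$ are links. The Chernoff bound gives the claim for windows. It also shows that a given cell lacks departures with probability $e^{-\Omega(b)}$. By bounded differences, w.h.p. at most a tenth of the cells do. ∎

Keep $\nu=\lfloor m/(4C_3b)\rfloor$ switches in each layer after the first. Put $p=b\nu/(10m)$, which tends to a positive constant. By (F1), each layer has at most $10m$ links.

Now condition on the widths, colours, start times, the set of links, and the lifetimes of all other requests. For each layer and colour, condition also on the *set* of departure times of its links. This fixes the switches and ports.

The matchings of links to departure times are then independent and uniform. Indeed, the map $(x_j)\mapsto(d_j)$ is triangular with unit diagonal, so the departure times have density $\exp(-\sum_j(d_j-s_j))$. Exchanging the departure times of two links of one layer changes neither the start times nor this density.

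For sets $X,X'$ of switches in adjacent layers, let $\mathrm{lk}(X,X')$ count the middle links joining a port of $X$ to a port of $X'$.

**Lemma 6.** *For a small constant $\alpha>0$, w.h.p. the following hold, in both directions of time.*

1. *If $|X|,|X'|\ge\alpha\nu$, then $\mathrm{lk}(X,X')\ge pb|X||X'|/(2\nu)$.*
2. *If $X\neq\emptyset$ and $|X'|\le\min(\sqrt b\,|X|,\alpha\nu)$, then $\mathrm{lk}(X,X')<pb|X|/8$.*

*Proof.* In (1), the count is hypergeometric with mean at least $pb|X||X'|/\nu$. The failure probability $e^{-\Omega(b\nu)}$ outweighs the $4^\nu$ choices of sets.

In (2), let $|X|=x$. We may assume that $|X'|=y=\lfloor\min(\sqrt b\,x,\alpha\nu)\rfloor$. For small $\alpha$, the failure probability is at most
$$\Big(\frac{8ey}{p\nu}\Big)^{pbx/8}\le\Big(\frac y{e\nu}\Big)^{pbx/16}.$$
There are at most $(e\nu/y)^{3\sqrt b\,x}$ pairs of sets. So the total is at most $\sum_x(y/(e\nu))^{pbx/32}$. Splitting this sum at $x=\sqrt\nu$ shows that it is $m^{-\omega(1)}$. ∎

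**Lemma 7.** *Assume the conclusions of Lemma 6. Suppose that at most $p^2\alpha^2m$ middle links per layer are in use, and that $i_1-i_0\ge2r+1$. Then there are $\nu/2$ switches in layer $i_0$ and $\nu/2$ in layer $i_1$ such that each of the former is joined to each of the latter by a path of unused middle links.*

*Proof.* Call all switches of layer $i_*=i_0+r$ *good*. Working backwards, call a switch good if at least $pb/8$ unused middle links lead from it to good switches.

At least $\nu/2$ switches in each layer are good. Otherwise, take the latest layer where this fails, and let $X$ be its bad switches. By Lemma 6(1), at least $pb|X|/4$ links lead from $X$ to good switches. At most $p^2\alpha^2m=p\alpha^2b\nu/10\le pb|X|/8$ of them are in use. So some switch of $X$ is good, a contradiction.

Start from a good switch of layer $i_0$, and let $X_k$ be the good switches reachable by $k$ unused links. Then $\mathrm{lk}(X_k,X_{k+1})\ge pb|X_k|/8$. By Lemma 6(2),
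$$|X_{k+1}|>\min(\sqrt b\,|X_k|,\alpha\nu).$$
Since $b^{r/2}\ge m$, we reach at least $\alpha\nu$ switches of layer $i_*$.

Symmetrically, each of $\nu/2$ switches of layer $i_1$ can be reached from at least $\alpha\nu$ switches of layer $i_*+1$. By Lemma 6(1), at least $p\alpha^2b\nu/2$ links join the two sets. One of them is unused. ∎

**Filling the loans.** Process the loaned nodes one at a time. Suppose that the first full window of a loan lies in layer $i_0-1$, and its last full window in layer $i_1+1$. The loan lasts at least $\Lambda-0.4$, so $i_1-i_0\ge2r+1$.

Each chain uses at most one middle link of layer $i$, and only if its loan contains time $i+1$. At most $2\Lambda\rho$ loans are active at once. So at most $4\Lambda\rho=4m/C_2$ middle links per layer are ever in use. For large $C_2$, Lemma 7 supplies two sets of switches. We build the chain as follows.

1. In the first window, reveal the departure times of fresh entry links until one is a port of a switch in the first set.
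2. In the last window, reveal the links of fresh exit departures until one starts at a port of a switch in the second set.
3. Join the two switches by unused middle links.

Allow $H^{3/2}$ revelations of each kind per window, which Lemma 5 permits. Only $o(m)$ links per layer are then revealed. Each set of switches has at least $5pm$ suitable ports, and is determined by the middle links and earlier revelations. So every trial succeeds with conditional probability at least $p/3$. A window needs only $O(H)$ successes, so it exhausts its allowance with probability $e^{-\Omega(H^{3/2})}=m^{-\omega(1)}$.

A loaned node is idle in only two situations:

- It is within two windows of the beginning or end of its loan. This accounts for $O(H)$ nodes at any time.
- It is between two links inside the current cell. This accounts for at most $2b$ nodes, one per incoming port.

Lemmas 3 and 4 complete the proof of Proposition 2. ∎

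## V. Wait Time Analysis

*Proof of Theorem 1.* By (1) and Proposition 1, every full batch has
$$\mathbb ET\ge\tfrac34m^2\big(1+cf(m)/m\big),$$
because $\mathbb ER=O(m\log m)$. Request $j$ waits for at least $j/M-1$ such durations. Under the algorithms of Proposition 2, it waits for at most $j/M+1$ batch completions. Summing over $j$ gives
$$\inf\mathbb E[WT]=\frac{3n^2}{8m}\Big(1+\Theta\big(f(m)/m\big)+O(M/n)\Big).$$
Since $M/n\le1/m$ and $f(m)\to\infty$, we conclude that $L=\Theta(f(m))$. ∎

*Remark 2.* Theorem 1 also determines the average-case version of the optimality gap studied in [1], on this workload and for $n\ge m^4$. The best blind algorithm has $\mathbb E[ON-OPT]=\Theta(n^2m^{-3/2})$. The best clairvoyant algorithm has $\mathbb E[ON-OPT]=\Theta(n^2m^{-7/4})$.

## VI. Related Work

### A. Dynamic Allocation

A two-node PM is the bottom level of a buddy memory allocator. Purdom and Stigler [2] studied that level under Poisson arrivals and exponential lifetimes, and their computations indicate square-root waste. Our blind bound is the FIFO counterpart of that observation. Coffman and Leighton [3] obtained square-root waste, up to logarithmic factors, for stochastic storage allocation. Hong, Xie and Wang [4] proved an $O(\sqrt r)$ optimality gap at arrival scale $r$ for general packing constraints, with hidden lifetimes and unlimited servers. We know of no earlier bounds of order $m^{1/4}$ or $\log m/\log\log m$ for this kind of loss.

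The flat cluster is a two-class multiserver-job queue, whose stability and waste were analyzed by Grosof, Harchol-Balter and Scheller-Wolf [6]. Known lifetimes have been studied in the worst case, for example offline by Buchsbaum et al. [7] and online by Azar and Vainstein [8]. In those models, start times cannot be changed.

### B. Routing in Expanders

Section IV-C draws on work on disjoint paths in expanders [9], [10]. The backward removal of poorly connected switches follows the treatment of faults by Leighton and Maggs [11]. Our contribution there is the reduction from NUMA scheduling, in which VM lifetimes supply the random wiring.

## VII. Conclusion

For a long FIFO backlog of equally likely one-node and two-node VMs with exponential lifetimes, the NUMA boundary costs $\Theta(\sqrt m)$, $\Theta(m^{1/4})$ or $\Theta(\log m/\log\log m)$ PMs, according to what the scheduler knows. The results are asymptotic, and our constants are large, so they make no prediction for small clusters. Richer sets of VM sizes, other lifetime distributions and noisy lifetime predictions remain open.

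## References

[1] T. P. Chan, Y. Cheng, Y. Zhu, X. Gao and G. Chen, "Symmetry-preserving architecture for multi-NUMA environments (SPANE): A deep reinforcement learning approach for dynamic VM scheduling," *IEEE INFOCOM*, 2025. arXiv:2504.14946.

[2] P. W. Purdom and S. M. Stigler, "Statistical properties of the buddy system," *J. ACM*, vol. 17, 1970.

[3] E. G. Coffman and F. T. Leighton, "A provably efficient algorithm for dynamic storage allocation," *J. Comput. Syst. Sci.*, vol. 38, 1989.

[4] Y. Hong, Q. Xie and W. Wang, "Near-optimal stochastic bin-packing in large service systems with time-varying item sizes," arXiv:2209.04123.

[5] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[6] I. Grosof, M. Harchol-Balter and A. Scheller-Wolf, "Stability for two-class multiserver-job systems," arXiv:2010.00631.

[7] A. L. Buchsbaum, H. Karloff, C. Kenyon, N. Reingold and M. Thorup, "OPT versus LOAD in dynamic storage allocation," *STOC*, 2003.

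[8] Y. Azar and D. Vainstein, "Tight bounds for clairvoyant dynamic bin packing," *SPAA*, 2017.

[9] A. Z. Broder, A. M. Frieze and E. Upfal, "Existence and construction of edge-disjoint paths on expander graphs," *SIAM J. Comput.*, vol. 23, 1994.

[10] N. Alon and M. Capalbo, "Finding disjoint paths in expanders deterministically and online," *FOCS*, 2007.

[11] F. T. Leighton and B. M. Maggs, "Fast algorithms for routing around faults in multibutterflies and randomly-wired splitter networks," *IEEE Trans. Comput.*, vol. 41, 1992.
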